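\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{Sharpness of the high order cone condition\\ for tracking under nonlinear drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbero-Li\~n\'an and Sigalotti proved that a mechanical control system can track every curve if certain cones of iterated symmetric products fill the tangent spaces and the external force is affine in the velocity. We show that their condition cannot be improved, beyond requiring it only on a dense set, once quadratic drag is allowed. If the cones are full on a dense set, the system is trackable from that set under every quadratic drag. If not, we construct a dissipative quadratic drag which, at any strength $\kappa\in(0,1]$ and for suitable initial velocities, forces a tracking error of at least $c\kappa$. For a control distribution of constant rank and a drag $-\kappa|v|Av$ satisfying a Kalman rank condition, we find the critical $\kappa$ above which the system is trackable and below which it is not. In particular one control can suffice in any dimension. For the drag $-\kappa|v|^{p-1}v$ with $p\geq1$, the cone condition is sufficient exactly when $p<3$.
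\end{abstract}

\section{Introduction}

An underactuated vehicle cannot follow most curves of its configuration manifold exactly. With large oscillatory controls it may still follow all of them with arbitrarily small error, and it is then called trackable.

The first geometric criteria for trackability involved the control vector fields and their pairwise symmetric products \cite{MCB}, \cite[Theorem 12.26]{BL}. Chambrion and Sigalotti \cite{CS} found trackable submarines that escape these criteria. Barbero-Li\~n\'an and Sigalotti \cite{BS1} explained this through an increasing sequence of convex cones $\K_l$ of vector fields: the system is trackable if, at each point, one of the cones fills the tangent space. In \cite{BS2} they added Lie brackets, by kinematic reduction, and obtained criteria for a weaker property in which the initial velocity is free. All these conditions are only sufficient. Both \cite{BS1} and \cite{BS2} assume that the external force is affine in the velocity, which excludes the quadratic drag of the usual models of marine vehicles \cite{Fossen}.

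The cones $\K_l$ do not depend on the external force. This suggests two questions. For which forces does the cone condition give trackability? Can a weaker condition do the same? We obtain the following answers.

\begin{itemize}
\item If the cones are full on a dense set, the system is trackable from every point of that set under any quadratic drag, and under any drag $-\kappa|v|^{p-1}v$ with $1\le p<3$ (Theorem~\ref{thm-suff}).
\item If they are not, there is a dissipative quadratic drag which, multiplied by any $\kappa\in(0,1]$, makes it impossible to stay within distance $c\kappa$ of the starting point. This holds for an open set of starting points and suitable initial velocities, however large the controls are (Theorem~\ref{thm-lower}). So the dense cone condition characterizes trackability from a dense set under all quadratic drags.
\item Suppose that the control distribution has constant rank and that the drag is $-\kappa|v|Av$, where $A$ satisfies a Kalman rank condition. Then a first order test decides trackability for all $\kappa$ except one critical value (Theorem~\ref{thm-critical}). For instance, a submarine with a generic body-fixed $A$ tracks position and attitude with a single thruster.
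\item The exponent $3$ is sharp. For $p\geq3$ the Lie algebra rank condition replaces the cone condition: it is necessary on a dense set, and it is sufficient if it holds everywhere and the control vector fields do not vanish (Theorem~\ref{thm-cubic}).
\end{itemize}

We do not claim that the cone condition is necessary for one fixed force. The third item shows that it is not.

Several of the ideas we use are known. The positive results rely on the saturation method of Jurdjevic and Kupka \cite{JK} and on the symmetric convexification of Agrachev and Sarychev \cite{AS}; see \cite{GHM} for an account of the scaling arguments. Convex cones generated by quadratic terms appear in \cite{BW}. Definite vector-valued quadratic forms are a classical obstruction to local controllability \cite[Chapter 8]{BL}, and the negative half of Theorem~\ref{thm-critical} adapts that obstruction. That asymmetric strokes produce a net thrust against quadratic resistance is familiar from vibration-driven locomotion \cite{Ch}. The drag of Theorem~\ref{thm-lower} is modelled on the galloping instability of bluff bodies \cite{DH}.

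Section~\ref{S2} sets the notation and collects three elementary tools. Section~\ref{S3} recalls the theorem of \cite{BS1} and reduces tracking to the production of velocity jumps. Section~\ref{S4} proves the characterization and the lower bound. Section~\ref{S5} treats a prescribed drag. Examples follow the theorems that they illustrate.

\section{Notation and preliminaries}\label{S2}

Let $Q$ be a connected smooth manifold of dimension $n\geq2$, with tangent projection $\tau_Q$ and space of smooth vector fields $\mathfrak X(Q)$. We fix a Riemannian metric $g$, with norm $|\cdot|$, distance $\dd$ and open balls $B(q,r)$. We also fix an interval $I=[0,t_1]$ with $t_1>0$. For a convex cone $C$ we write $\Lin(C)=C\cap(-C)$.

\subsection{Affine connection control systems with drag}

Fix an affine connection $\nabla$, not necessarily that of $g$, and control vector fields $\Y=\{Y_1,\dots,Y_k\}\subset\mathfrak X(Q)$. Put $\Delta_q=\mathrm{span}\,\Y(q)$.

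A map defined on $[0,\infty)\times TQ$ is called \emph{regular} if it is measurable in time and, on each compact set, bounded and Lipschitz in the second variable uniformly in time. An \emph{external force} is a regular map $Y$ with $Y(t,v)\in T_{\tau_Q(v)}Q$. We denote by $\Sigma(Y)$ the control system
\begin{equation}\label{sys}
\nabla_{\dot\xi}\dot\xi=Y(t,\dot\xi)+\sum_{a=1}^ku_a(t)Y_a(\xi).
\end{equation}
A curve $\xi$ on a compact interval is \emph{admissible} if $\dot\xi$ is absolutely continuous and \eqref{sys} holds almost everywhere for some bounded measurable $u$ with values in $\R^k$. Equivalently, $\dot\xi$ is an integral curve of
\[F_u=S+Y^V+\sum_au_aY_a^V,\]
where $S$ is the geodesic spray and $V$ denotes the vertical lift.

\begin{defn}\label{def-forces}
An external force $Y$ has \textbf{linear growth} if $|Y(t,v)|\leq C(1+|v|)$ locally uniformly in $(t,\tau_Q(v))$. It is \textbf{balanced} if
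\begin{equation}\label{balanced}
|Y(t,w+z)+Y(t,w-z)|=o(|z|^2)\qquad\text{as }|z|\to\infty,\quad z\in T_{\tau_Q(w)}Q,
\end{equation}
uniformly for $(t,w)$ in compact sets. A \textbf{quadratic drag} is a time-independent external force $D$ such that $D(sv)=s|s|D(v)$ for all $s\in\R$ and $g(D(v),v)<0$ for $v\neq0$.
\end{defn}

Forces of linear growth, such as the affine ones of \cite{BS1}, are balanced. If $Y$ is odd in the velocity, the left-hand side of \eqref{balanced} equals $|Y(t,z+w)-Y(t,z-w)|$. This is $O(|z|)$ for a quadratic drag and $O(|z|^{p-1})$ for $-|v|^{p-1}v$. Hence quadratic drags are balanced, and so is $-|v|^{p-1}v$ for $1\le p<3$. Linear combinations of balanced forces are balanced.

If a one-form $\theta$ annihilates $\Delta$, then along admissible curves
\begin{equation}\label{momentum}
\frac{\dd}{\dd t}\,\theta(\dot\xi)=(\nabla_{\dot\xi}\theta)(\dot\xi)+\theta(Y(t,\dot\xi)).
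\end{equation}
If $\theta$ annihilates a vector field $Z$, then
\begin{equation}\label{tensorial}
(\nabla_Z\theta)(Z)=-\theta(\nabla_ZZ).
\end{equation}
In particular, for a section $Z$ of a subbundle $\V$, the class of $\nabla_ZZ(q)$ modulo $\V_q$ is a quadratic function of $Z(q)$ alone. The symmetric product is $\langle Z:W\rangle=\nabla_ZW+\nabla_WZ$.

\subsection{Three tools}

Let $\U$ be an open subset of $[0,\infty)\times Q$, and put $\widehat\U=\{(t,v)\mid(t,\tau_Q(v))\in\U\}$. A relatively closed set $\A\subset\widehat\U$ is \emph{invariant} for a regular vector field $F$ on $TQ$ if every forward integral curve of $F$ whose graph starts in $\A$ and lies in $\widehat\U$ has its graph in $\A$.

\begin{lemma}\label{lem-inv}
Let $\A\subset\widehat\U$ be relatively closed.
\begin{enumerate}
\item[(i)] If $\A$ is invariant for $F$ and for $F'$, it is invariant for $(F+F')/2$.
\item[(ii)] Let $\A$ be invariant for $F_1,F_2,\dots$. Suppose that $c_jF_j\to X^V$ uniformly on compact sets, where $0<c_j\to0$ and $X$ is a locally Lipschitz vector field on $Q$. If $(t,v)\in\A$ and $v\in T_qQ$, then $(t,v+sX(q))\in\A$ for every $s\geq0$.
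\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\A$ is closed, it suffices to consider short integral curves, so we work in a chart. Let $x$ be an integral curve of $(F+F')/2$. Let $F^N$ alternate between $F$ and $F'$ on time intervals of length $1/N$. By the Riemann--Lebesgue lemma, the primitive of $F^N(t,x(t))-\dot x(t)$ tends to zero uniformly. By Gronwall's inequality, the integral curves of $F^N$ with the same initial condition converge uniformly to $x$. For large $N$ their graphs lie in $\widehat\U$, hence in $\A$.

(ii) Let $x_j$ be the integral curve of $F_j$ with $x_j(t)=v$. By Gronwall's inequality, $x_j(t+c_js)\to v+sX(q)$ uniformly for bounded $s\geq0$. For large $j$ these arcs have their graphs in $\widehat\U$, hence in $\A$, and we pass to the limit.
\end{proof}

\begin{lemma}\label{lem-blowup}
Let $h\colon I\to\R$ be absolutely continuous, and let $a>0$, $h_*\geq0$. If $\dot h\geq ah^2$ almost everywhere on $\{h>h_*\}$, then $h(0)\leq\max\{h_*,1/(at_1)\}$.
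\end{lemma}

\begin{proof}
Otherwise $h$ remains above $h_*$, and $0<1/h(t_1)\leq1/h(0)-at_1<0$.
\end{proof}

\begin{lemma}\label{lem-semialg}
Let $\Op\subset Q$ be open and nonempty, $f\colon\Op\to\R^N$ smooth, and $\pi\colon\R^N\to\R^{N'}$ semialgebraic, possibly discontinuous. Then $\pi\circ f$ is smooth on some nonempty open subset of $\Op$.
\end{lemma}

\begin{proof}
By semialgebraic stratification \cite[Chapters 2 and 9]{BCR}, $\R^N$ is a finite union of embedded analytic submanifolds on each of which $\pi$ is analytic. Their preimages under $f$ are locally closed and cover $\Op$. A locally closed set with empty interior is nowhere dense, so one preimage has nonempty interior. On that interior $\pi\circ f$ is smooth.
\end{proof}

\section{Tracking problem}\label{S3}

\begin{defn}
The system $\Sigma(Y)$ is \textbf{trackable from} $q\in Q$ if the following holds. Given a continuous $\gamma\colon I\to Q$ with $\gamma(0)=q$, a vector $v\in T_qQ$ and $\eps>0$, some admissible $\xi\colon I\to Q$ satisfies $\dot\xi(0)=v$ and $\dd(\xi(t),\gamma(t))<\eps$ on $I$. The system is \textbf{trackable} if it is trackable from every point.
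\end{defn}

The last notion is that of \cite{BS1}. The cones introduced there are
\[
\K_0=\overline{\mathrm{span}_{\mathcal C^\infty(Q)}\Y},\qquad
\K_l=\overline{\K_{l-1}-\mathrm{co}\{\langle Z:Z\rangle\mid Z\in\Lin(\K_{l-1})\}},
\]
with closures taken in $\mathfrak X(Q)$ for uniform convergence on compact sets. They form an increasing sequence of convex cones \cite[Proposition 4.1]{BS1}. We put
\[\Omega_l=\{q\in Q\mid\K_l(q)=T_qQ\},\qquad\Omega_\infty=\bigcup_l\Omega_l.\]
The result under study is the following.

\begin{thm}[{\cite[Theorem 4.4]{BS1}}]\label{thm-BS}
If $\Omega_\infty=Q$ and $Y$ is affine in the velocity, then $\Sigma(Y)$ is trackable.
\end{thm}

The averaging formula used in its proof requires an affine force. We work instead with the changes of velocity that can be approximated in arbitrarily short time and with arbitrarily small displacement.

\begin{defn}
A vector $x\in T_qQ$ is a \textbf{jump} of $\Sigma(Y)$ if, for every $\U$ and every relatively closed $\A\subset\widehat\U$ invariant for all the fields $F_u$,
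\[(t,v)\in\A,\quad v\in T_qQ,\quad s\geq0\quad\Longrightarrow\quad(t,v+sx)\in\A.\]
We denote by $J_q$ the set of jumps at $q$, and by $\J$ the set of $X\in\mathfrak X(Q)$ with $X(q)\in J_q$ for all $q$.
\end{defn}

It follows from the definition that $J_q$ and $\J$ are closed convex cones.

\begin{prop}\label{prop-track}
If $\Omega=\{q\mid J_q=T_qQ\}$ is dense, then $\Sigma(Y)$ is trackable from every point of $\Omega$.
\end{prop}

\begin{proof}
Fix $\gamma$, $v$ and $\eps$, with $\gamma(0)\in\Omega$. By approximation we may assume that $\gamma$ is Lipschitz, and we extend it as a constant after $t_1$. Put
\begin{equation}\label{tube}
\U=\{(t,q)\mid\dd(q,\gamma(t))<\eps\}.
\end{equation}
Let $\A$ be the closure in $\widehat\U$ of the set of points $(t,\dot\xi(t))$, where $t\geq0$ and $\xi$ is admissible on $[0,t]$, has its graph in $\U$ and satisfies $\dot\xi(0)=v$. Solutions depend continuously on the initial time and state, so $\A$ is invariant for every $F_u$. It suffices to show that $\A$ contains a point whose time exceeds $t_1$.

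For small $\delta>0$ choose $q_j\in\Omega\cap B(\gamma(j\delta),\delta)$, with $q_0=\gamma(0)$. Cover the image of $\gamma$ by finitely many charts, and let $j\delta\leq t_1$. In one of the charts $\|q_{j+1}-q_j\|\leq M\delta$, with $M$ independent of $j$ and $\delta$. The uncontrolled trajectory that leaves $q_j$ at time $j\delta$ with velocity $\|w\|\leq M+1$ arrives after time $\delta$ at
\[q_j+\delta w+\delta\rho(w),\]
where $\rho$ is continuous and uniformly $O(\delta)$. By Brouwer's theorem, the equation $w=(q_{j+1}-q_j)/\delta-\rho(w)$ has a solution with $\|w\|\le M+1$. So an uncontrolled arc of uniformly bounded speed joins $q_j$ to $q_{j+1}$. For small $\delta$ its graph lies in $\U$.

Since $q_j\in\Omega$, if $\A$ meets $\{j\delta\}\times T_{q_j}Q$ then it contains this fibre. It then contains the arc just constructed, and so it meets the next fibre. As $(0,v)\in\A$, induction finishes the proof.
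\end{proof}

\section{A necessary and sufficient condition}\label{S4}

We first show that the elements of $\K_l$ are jumps under any balanced force.

\begin{prop}\label{prop-jumps}
For every external force $Y$ we have $\Delta_q\subset J_q$. Moreover, let $Z\in\Lin(\J)$.
\begin{enumerate}
\item[(i)] If $Y$ is balanced, then $-\nabla_ZZ\in\J$.
\item[(ii)] If $Y=D+Y_0$, where $D$ is a quadratic drag and $Y_0$ has linear growth, then $D(Z(q))-\nabla_ZZ(q)\in J_q$ for every $q$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\A$ be invariant for all $F_u$. For constant $u$ we have $F_{ju}/j\to\sum_au_aY_a^V$. Lemma~\ref{lem-inv}(ii) gives the first assertion.

Let $R\in\R$. If $\xi$ is an uncontrolled trajectory, then $w=\dot\xi-RZ(\xi)$ satisfies in coordinates
\[
\dot\xi=w+RZ,\qquad
\dot w=-\Gamma(w+RZ,w+RZ)-R\,\partial Z\,(w+RZ)+Y(t,w+RZ),
\]
where $\Gamma$ denotes the Christoffel symbols and $\partial Z$ the Jacobian matrix of $Z$. These equations define the regular vector field
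\[H_R=S+RP-R^2(\nabla_ZZ)^V+Y(t,\,\cdot+RZ)^V,\]
with $P$ smooth and independent of $R$. The translations by $\pm RZ$ preserve $\A$, so $\A$ is invariant for $H_R$. By Lemma~\ref{lem-inv}(i) it is also invariant for $(H_R+H_{-R})/2$.

Let $R\to+\infty$. In case (i), condition \eqref{balanced} and local boundedness give
\[\frac{H_R+H_{-R}}{2R^2}\longrightarrow-(\nabla_ZZ)^V.\]
In case (ii), $R^{-2}D(w+RZ)=D(Z+w/R)$, so $R^{-2}H_R\to(D(Z)-\nabla_ZZ)^V$. Both limits are uniform on compact sets, and Lemma~\ref{lem-inv}(ii) applies.
\end{proof}

\begin{thm}\label{thm-suff}
If $\Omega_\infty$ is dense and $Y$ is balanced, then $\Sigma(Y)$ is trackable from every point of $\Omega_\infty$.
\end{thm}

\begin{proof}
The set $\J$ is a closed convex cone. By Proposition~\ref{prop-jumps} and induction, it contains every $\K_l$. Hence $J_q=T_qQ$ on $\Omega_\infty$, and Proposition~\ref{prop-track} applies.
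\end{proof}

For the converse we need to describe an open set on which the cones stop growing.

\begin{prop}\label{prop-structure}
Suppose that $\Omega_{n-1}$ is not dense. Then there are a nonempty open set $\Op$, orthonormal vector fields $E_1,\dots,E_m$ on $\Op$ with $m\geq1$, and $\eta\in(0,1/4]$ with the following properties. The subbundle $\V=\{E_1,\dots,E_m\}^\perp$ contains $\Delta$. The quadratic map $b\colon\V\to\R^m$ defined on sections by $b_j(Z)=-g(\nabla_ZZ,E_j)$ satisfies
\begin{equation}\label{pointed}
b_1(z)\geq2\eta\,|b(z)|\qquad\text{for all }z\in\V.
\end{equation}
\end{prop}

\begin{proof}
Take a nonempty open set $\Op$ disjoint from $\Omega_{n-1}$. We shall shrink it finitely many times. First arrange that $\Delta$ has constant rank on $\Op$. If this rank is zero, any orthonormal frame will do, so assume it is positive.

Say that a subbundle $\V\supset\Delta$ over $\Op$ has \emph{level} $i$ if its rank is at least $i+1$ and its compactly supported sections, extended by zero, belong to $\K_i$. Then $\Delta$ has level $0$. A subbundle of level $i$ has $i\leq n-1$. Its rank is less than $n$, since otherwise $\Op\subset\Omega_i\subset\Omega_{n-1}$.

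Let $\V$ have level $i$. After shrinking $\Op$, choose orthonormal frames of $\V$ and of $\V^\perp$, the latter being $E_1,\dots,E_m$. We identify $\V_q^\perp$ with $\R^m$. In these frames $b$ is a family of quadratic maps $b_q$ whose coefficients are smooth in $q$.

Let $C_q\subset\R^m$ be the closed convex cone generated by the image of $b_q$. By Carath\'eodory's theorem, it is the closure of the set of sums of $m$ values of $b_q$. By the Tarski--Seidenberg theorem, the orthogonal projector onto $\Lin(C_q)$ is therefore a semialgebraic function of the coefficients of $b_q$. By Lemma~\ref{lem-semialg} we may assume that the spaces $\Lin(C_q)$ form a smooth subbundle.

Suppose that this subbundle is nonzero. We claim that $\V'_q=\V_q\oplus\Lin(C_q)$ has level $i+1$. Let $X$ be a compactly supported section of $\V'$, and let $\eps>0$. For each $q\in\mathrm{supp}\,X$ there are sections $W,Z_1,\dots,Z_m$ of $\V$ such that
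\[\Big|X-W+\sum_j\nabla_{Z_j}Z_j\Big|<\eps\]
at $q$, and hence near $q$. Cover $\mathrm{supp}\,X$ by finitely many such neighbourhoods, indexed by $\nu$. Take smooth functions $\chi_\nu$ with compact support in them such that $\sum\chi_\nu^2\leq1$, with equality on $\mathrm{supp}\,X$. Then
\[X_\eps=\sum_\nu\chi_\nu^2\Big(W^\nu-\sum_j\nabla_{Z^\nu_j}Z^\nu_j\Big)\]
satisfies $|X_\eps-X|\leq\eps$ on $Q$. The identity
\[\chi^2\nabla_ZZ=\tfrac12\langle\chi Z:\chi Z\rangle-\chi\,(Z\chi)\,Z\]
shows that $X_\eps\in\K_{i+1}$, because compactly supported sections of $\V$ lie in $\Lin(\K_i)$. As $\K_{i+1}$ is closed, $X\in\K_{i+1}$. This proves the claim.

The level cannot increase indefinitely, so we reach a subbundle $\V$ with $\Lin(C_q)=\{0\}$ for all $q\in\Op$. The dual cone of $C_q$ then has nonempty interior. So for each $q$ there is $\alpha\in\mathbb Q^m\setminus\{0\}$ such that $\alpha\cdot b_q(z)\geq|b_q(z)|$ for all $z$. For fixed $\alpha$ this is a closed condition on $q$. By Baire's theorem, a single $\alpha$ works on a nonempty open set. A constant orthogonal change of the frame $E_j$ makes $\alpha$ a positive multiple of the first basis vector, which gives \eqref{pointed}.
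\end{proof}

Inequality \eqref{pointed} says that velocities in $\V$ push the transverse velocity into a pointed cone. This is not yet an obstruction. The map $b$ may vanish at nonzero vectors, and the terms that couple $\V$ with $\V^\perp$ can turn the transverse velocity out of the cone along a long path inside a small ball. The drag below turns it back faster.

\begin{thm}\label{thm-lower}
Suppose that $\Omega_{n-1}$ is not dense. Then there are $q_0\in Q$, $c>0$ and a quadratic drag $D$ of class $\mathcal C^1$, with
\[|D(v)|\leq|v|^2,\qquad g(D(v),v)=-\tfrac12|v|^3,\]
such that the following holds. Let $\kappa\in(0,1]$, let $Y_0$ have linear growth, and let $q\in B(q_0,c\kappa)$. Then there is $v_0\in T_qQ$ such that every admissible curve $\xi\colon I\to Q$ of $\Sigma(\kappa D+Y_0)$ with $\dot\xi(0)=v_0$ satisfies
\[\max_{t\in I}\dd(\xi(t),q)\geq c\kappa.\]
\end{thm}

\begin{proof}
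\emph{Step 1: the drag.} Take the objects of Proposition~\ref{prop-structure} and a point $q_0\in\Op$. Let $E\in\mathfrak X(Q)$ satisfy $|E|\leq1$ and $E=E_1$ near $q_0$. Put $D(0)=0$ and
\begin{equation}\label{gallop}
D(v)=g(v,E)\Big(|v|E-\frac{g(v,E)}{|v|}\,v\Big)-\frac{|v|}2\,v.
\end{equation}
This map is odd, positively homogeneous of degree two and smooth off the zero section. Hence it is $\mathcal C^1$. Its first term is orthogonal to $v$ and has norm at most $|v|^2/2$. So $D$ has the two stated properties.

\emph{Step 2: the transverse velocity.} Let $\xi\colon I\to B(q_0,r)$ be admissible, with $r\leq r_0$. The small radius $r_0$ and the constants in $O(\cdot)$ will not depend on $\kappa$, $Y_0$, $r$ or $\xi$. Write
\[v=\dot\xi,\qquad\theta_j=g(\cdot,E_j),\qquad w=\theta(v)\in\R^m,\qquad z=v-\sum_jw_jE_j\in\V.\]
By \eqref{tensorial} and bilinearity, $(\nabla_v\theta)(v)=b(z)+N(v)w$. Here $N$ is the smooth matrix-valued one-form
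\[N_{ji}(v)=(\nabla_{E_i}\theta_j)(v)+(\nabla_z\theta_j)(E_i).\]
With $e_1=(1,0,\dots,0)$, equation \eqref{momentum} becomes
\[
\dot w=b(z)+N(v)w+\kappa|v|w_1e_1-\kappa\Big(\frac{w_1^2}{|v|}+\frac{|v|}2\Big)w+\theta(Y_0).
\]

The term $N(v)w$ can be much larger than the drag, but a change of frame removes it at $q_0$. Let $G$ be the matrix function, affine in a fixed chart, with
\begin{equation}\label{gauge}
G(q_0)=\Id,\qquad\dd G_{q_0}(v)=-N(v)+\kappa\,\theta_1(v)\,\Id.
\end{equation}
On $B(q_0,r)$ we have $G=\Id+O(r)$ and $\dd G(v)+GN(v)=\kappa w_1\Id+O(r|v|)$. Therefore $y=G(\xi)w$ satisfies
\begin{equation}\label{yeq}
\dot y=Gb(z)+\kappa|v|y_1e_1-\kappa\sigma y+\rho,\qquad\sigma=\frac{|v|}2+\frac{w_1^2}{|v|}-w_1,
\end{equation}
with
\[|\rho|\leq C_1r|v||y|+C_2(1+|v|).\]
The constant $C_1>0$ is independent of $\kappa$, $r$ and $Y_0$. The constant $C_2$ comes from the growth bound of $Y_0$.

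\emph{Step 3: a barrier.} Let $h=y_1-\eta|y|$, and consider times at which $h>0$. Then $h\leq y_1$ and $|y|\leq y_1/\eta$. Since $G=\Id+O(r)$, for small $r_0$ we have
\[w_1\geq y_1/2>0,\qquad|v|\geq|y|/2,\qquad(Gb(z))_1\geq\eta|Gb(z)|,\]
the last inequality coming from \eqref{pointed}. As $0<w_1\leq|v|$, we also have $\sigma\leq|v|/2$.

Now $\dot h=\zeta\cdot\dot y$, where $\zeta=e_1-\eta y/|y|$ satisfies
\[\zeta\cdot Gb(z)\geq0,\qquad\zeta\cdot e_1\geq\tfrac34,\qquad\zeta\cdot y=h,\qquad|\zeta|\leq2.\]
So \eqref{yeq} gives
\[
\dot h\geq\frac{3\kappa}4|v|y_1-\frac\kappa2|v|h-2|\rho|
\geq\Big(\frac\kappa4-\frac{2C_1r}\eta\Big)|v|y_1-2C_2(1+|v|).
\]
Define $c$ by $2c=\min\{r_0,\eta/(32C_1)\}$, and take $r=2c\kappa$. Then $2C_1r/\eta\leq\kappa/16$. Let $h_*=\max\{2,64C_2/\kappa\}$. If $h>h_*$, then $|v|\geq1$ and $2C_2(1+|v|)\leq\kappa|v|y_1/16$. Consequently
\[\dot h\geq\frac\kappa8|v|y_1\geq\frac\kappa{16}h^2\qquad\text{almost everywhere on }\{h>h_*\}.\]
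By Lemma~\ref{lem-blowup}, $h(0)\leq\max\{h_*,16/(\kappa t_1)\}$.

Finally let $q\in B(q_0,c\kappa)$ and $v_0=sE_1(q)$ with $s>0$. For small $r_0$ this initial velocity gives $h(0)\geq s/2$. If $s$ is large, no admissible curve on $I$ with this initial velocity stays in $B(q_0,2c\kappa)$. Every such curve therefore reaches distance $c\kappa$ from $q$.
\end{proof}

\begin{remark}
When $Y_0=0$, tracking fails at arbitrarily low initial speeds. Add $\Lambda\theta_1(v)\Id$, with $\Lambda>0$, to the differential in \eqref{gauge}. This adds $\Lambda w_1y$ to \eqref{yeq} and changes $C_1$. On a smaller ball we obtain $\dot h\geq\Lambda h^2/2$ whenever $h>0$. Taking $\Lambda>4/(st_1)$ shows that, for every $s>0$, the constant curve $q_0$ cannot be tracked from the initial velocity $sE_1(q_0)$.
\end{remark}

\begin{corol}\label{cor-equiv}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\Omega_{n-1}$ is dense.
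\item[(b)] $\Omega_\infty$ is dense.
\item[(c)] For every balanced $Y$, the system $\Sigma(Y)$ is trackable from a dense set of points.
\item[(d)] For every quadratic drag $D$ there is $\kappa\in(0,1]$ such that $\Sigma(\kappa D)$ is trackable from a dense set of points.
\end{enumerate}
\end{corol}

\begin{proof}
The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate. Theorem~\ref{thm-suff} gives (b)$\Rightarrow$(c), and Theorem~\ref{thm-lower} gives (d)$\Rightarrow$(a).
\end{proof}

The restriction to a dense set cannot be dropped in general. On Euclidean $\R^n$ with $Y_a=|q|^2\partial_a$, $a=1,\dots,n$, the set $\Omega_0$ is dense, but the unforced system cannot leave the origin from rest. For invariant systems the restriction disappears.

\begin{corol}\label{cor-group}
Let $Q$ be a Lie group, and let $g$, $\nabla$ and $Y_1,\dots,Y_k$ be left-invariant. Then $\Sigma(D)$ is trackable for every left-invariant quadratic drag $D$ if and only if $\K_{n-1}(e)=T_eQ$ at the identity $e$.
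\end{corol}

\begin{proof}
Left translations preserve each $\K_l$, so $\Omega_{n-1}$ is either $Q$ or empty. In the first case apply Theorem~\ref{thm-suff}. In the second, run the proof of Proposition~\ref{prop-structure} with left-invariant frames. The maps $b_q$ are then independent of $q$, and no shrinking is needed. With $E=E_1$, the drag \eqref{gallop} is left-invariant.
\end{proof}

\subsection{Examples}\label{S41}

\subsubsection{Hovercraft}

For the elliptic hovercraft with two controls, it is shown in \cite{BS1} that $\Omega_1=Q$. By Theorem~\ref{thm-suff} it remains trackable under every quadratic drag. This includes a drag $D(v-W(t,q))$ measured relative to a smooth current $W$, since such a force is balanced.

\subsubsection{Submarine}

The submarine of \cite{CS,BS1} has $Q=SE(3)$ and obeys Kirchhoff's equations
\begin{equation}\label{kirchhoff}
\dot\Pi=\Pi\times\omega+P\times\mathsf v+(u_1,u_2,0),\qquad\dot P=P\times\omega+(0,0,u_3).
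\end{equation}
Here $\omega$ and $\mathsf v$ are the angular and linear body velocities, $\Pi=\mathrm{diag}(J_1,J_1,J_3)\,\omega$ and $P=\mathrm{diag}(M_1,M_2,M_3)\,\mathsf v$. If $M_1\neq M_2$, then $\Omega_2=Q$ by \cite{BS1}. So the vehicle is trackable under every quadratic drag.

If $M_1=M_2$, the one-form $\Pi_3$ annihilates $\Delta$ and is conserved along geodesics. By \eqref{tensorial} and induction it annihilates every $\K_l$, so $\Omega_\infty$ is empty. Without drag, this vehicle still follows every curve when its initial velocity may be chosen freely \cite[Section 4.4]{BS2}. Theorem~\ref{thm-lower} and the proof of Corollary~\ref{cor-group} give an arbitrarily weak body-fixed drag under which it is not trackable.

\section{Tracking under a prescribed drag}\label{S5}

We now fix the drag and ask for the exact condition. Throughout this section $Y_0$ is an arbitrary force of linear growth.

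\subsection{Case of quadratic drag}

Assume that $\Delta$ has constant rank, different from $0$ and $n$. Let $\beta_q\colon\Delta_q\to T_qQ/\Delta_q$ be the quadratic map induced by $Z\mapsto-\nabla_ZZ(q)$. Given a quadratic drag $D$ and $\kappa\geq0$, say that $q$ is \emph{$\kappa$-blocked} if some covector $\lambda$ annihilating $\Delta_q$ satisfies
\begin{equation}\label{blocked}
\lambda(\beta_q(z))>\kappa\,|\lambda(D(z))|\qquad\text{for all }z\in\Delta_q\setminus\{0\}.
\end{equation}
This condition becomes stronger as $\kappa$ increases. Define
\[\kappa_c=\inf\{\kappa\geq0\mid\text{no point is $\kappa$-blocked}\}\in[0,\infty].\]

\begin{thm}\label{thm-critical}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] If $0\le\kappa<\kappa_c$, there is a nonempty open set from no point of which $\Sigma(\kappa D+Y_0)$ is trackable.
\item[(ii)] Let $D(v)=-|v|Av$, where $A$ is a smooth field of positive definite endomorphisms of $TQ$. Suppose that
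\begin{equation}\label{kalman}
\Delta_q+A\Delta_q+\dots+A^{n-1}\Delta_q=T_qQ
\end{equation}
on a dense set. If $\kappa>\kappa_c$, then $\Sigma(\kappa D+Y_0)$ is trackable from every point of that set.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $q_0$ be $\kappa$-blocked, with covector $\lambda$. Take a local frame $\theta_1,\dots,\theta_m$ of the annihilator of $\Delta$ with $\theta_1(q_0)=\lambda$. Take functions $f_j$ with $f_j(q_0)=0$ and $\dd f_j(q_0)=\theta_j(q_0)$. For $\Lambda>0$ put
\[\alpha=\theta_1+\Lambda\sum_jf_j\theta_j,\qquad\Psi(v)=(\nabla_v\alpha)(v)+\kappa\,\alpha(D(v)).\]
At $q_0$,
\[\Psi(v)=(\nabla_v\theta_1)(v)+\kappa\lambda(D(v))+\Lambda\sum_j\theta_j(v)^2.\]
By \eqref{tensorial} and \eqref{blocked}, the sum of the first two terms is positive on the unit sphere of $\Delta_{q_0}$. By compactness, $\Psi$ is positive on the whole unit sphere of $T_{q_0}Q$ once $\Lambda$ is large. By homogeneity and continuity, $\Psi(v)\geq a_0|v|^2$ over a small ball around $q_0$, for some $a_0>0$. We may assume that $\alpha$ is bounded and nowhere zero on this ball.

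Let $\xi$ be admissible on $I$ and contained in the ball. By \eqref{momentum}, $h=\alpha(\dot\xi)$ satisfies $\dot h\geq a_0|\dot\xi|^2-C(1+|\dot\xi|)$. Since $|h|\leq C|\dot\xi|$, there are $a,h_*>0$ such that $\dot h\geq ah^2$ on $\{h>h_*\}$. Lemma~\ref{lem-blowup} bounds $h(0)$ from above. So constant curves in the ball cannot be tracked from initial velocities $v$ with $\alpha(v)$ large.

(ii) We claim that
\begin{equation}\label{claim}
W\in\Lin(\J)\quad\Longrightarrow\quad AW\in\Lin(\J).
\end{equation}
Given \eqref{claim}, every $A^jY_a$ lies in $\Lin(\J)$. Then $J_q=T_qQ$ wherever \eqref{kalman} holds, and Proposition~\ref{prop-track} concludes.

To prove \eqref{claim}, fix $q\in Q$ and $\kappa'\in(\kappa_c,\kappa)$. Write
\[\Phi(Z)=\kappa D(Z(q))-\nabla_ZZ(q).\]
By Proposition~\ref{prop-jumps}(ii), $\Phi(Z)\in J_q$ for all $Z\in\Lin(\J)$.

The point $q$ is not $\kappa'$-blocked, $\beta_q$ is even and $D$ is odd. Hence no covector is positive on the compact set
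\[\{\beta_q(z)+\kappa'D(z)\mid z\in\Delta_q,\ |z|=1\}\subset T_qQ/\Delta_q.\]
Its convex hull therefore contains zero. By homogeneity there are $Z_1,\dots,Z_N\in\mathrm{span}_\R\Y$, with $N\ge1$ and all nonzero at $q$, such that
\[\sum_i\big(\mu\,\Phi(Z_i)+(1-\mu)\,\Phi(-Z_i)\big)\in\Delta_q,\qquad\mu=\frac{\kappa+\kappa'}{2\kappa}\in(0,1).\]
All the vectors $\Phi(\pm Z_i)$ lie in $J_q$, all the weights are positive, and $\Delta_q\subset\Lin(J_q)$. It follows that both $\Phi(Z_1)$ and $\Phi(-Z_1)$ lie in $\Lin(J_q)$.

Put $Z=Z_1$ and $z=Z(q)$. Let $W\in\Lin(\J)$ and $w=W(q)$. For every $s\in\R$, the cone $J_q$ contains
\begin{multline*}
\Phi(Z+sW)+\Phi(-Z+sW)-\Phi(Z)-\Phi(-Z)\\
=\kappa\big(D(z+sw)-D(z-sw)\big)-2s^2\nabla_WW(q).
\end{multline*}
Divide by $|s|$ and let $s\to0$ from each side. Since $J_q$ is closed, we obtain
\[|z|\,Aw+\frac{g(z,w)}{|z|}\,Az\in\Lin(J_q).\]
The choice $W=Z$ gives $Az\in\Lin(J_q)$. Hence $Aw\in\Lin(J_q)$ for every $W\in\Lin(\J)$. As $q$ was arbitrary and $AW$ is smooth, this proves \eqref{claim}.
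\end{proof}

\begin{remark}
The hypothesis of (ii) is generic. Write $A=\exp B$, with $B$ a smooth field of $g$-symmetric endomorphisms. At a fixed point, \eqref{kalman} is an open and dense condition on $B$. By Baire's theorem, for a residual set of $B$ it holds on a prescribed countable dense subset of $Q$.

By compactness of the unit sphere, $\kappa_c=0$ exactly when no point is $0$-blocked. So systems of constant rank fall into three classes with respect to trackability from a dense set.
\begin{itemize}
\item If $\Omega_\infty$ is dense, the property holds under every quadratic drag.
\item If some point is $0$-blocked, it fails under all sufficiently small multiples of any quadratic drag.
\item In every other case it holds under some arbitrarily weak quadratic drags, by Theorem~\ref{thm-critical}, and fails under others, by Theorem~\ref{thm-lower}.
\end{itemize}
\end{remark}

\subsubsection{Example: a single control}

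Let $A$ be a constant positive definite matrix and $e\in\R^n\setminus\{0\}$. Consider
\[\ddot q=-\kappa|\dot q|A\dot q+u\,e,\qquad q\in\R^n,\quad u\in\R,\quad\kappa>0.\]
Here $\K_l(q)=\R e$ for all $l$. Moreover $\beta=0$, so $\kappa_c=0$. If the pair $(A,e)$ is controllable, the system is trackable by Theorem~\ref{thm-critical}. If not, a trajectory starting at rest keeps its velocity in the proper subspace spanned by the vectors $A^je$. So the system is trackable if and only if $(A,e)$ is controllable.

Next consider the submarine \eqref{kirchhoff} with $u_1=u_2=0$. Translation along the third axis is a steady motion, so again $\beta=0$. Without drag, the vehicle starting at rest moves on a line. Add a body-fixed drag $-\kappa|v|Av$ for which the remaining control vector is a cyclic vector of $A$. Then one thruster tracks all six degrees of freedom, for every $\kappa>0$. Such matrices $A$ form an open dense set. They are not diagonal in the body axes, so the drag must break the symmetry of the ellipsoid.

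\subsubsection{Example: a positive threshold}

Take the hyperbolic plane $g=e^{2y}\dd x^2+\dd y^2$ with its Levi-Civita connection, and the single control vector field $Y_1=e^{-y}\partial_x$. Then $\beta(sY_1)=s^2\partial_y$ modulo $\Delta$. Let $A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ in the frame $(Y_1,\partial_y)$. Then \eqref{kalman} holds everywhere and $|\dd y(D(sY_1))|=s^2$, so $\kappa_c=1$. The system is trackable for $\kappa>1$ and is not trackable for $0\le\kappa<1$.

\subsection{Case of cubic and faster drag}

It remains to show that the growth allowed by \eqref{balanced} cannot be increased. Let $\mathrm{Lie}_q\Y$ be the evaluation at $q$ of the Lie algebra generated by $\Y$.

\begin{thm}\label{thm-cubic}
Let $p\geq3$, $\kappa>0$ and $Y(t,v)=-\kappa|v|^{p-1}v+Y_0(t,v)$.
\begin{enumerate}
\item[(i)] If $\Sigma(Y)$ is trackable from a dense set, then $\mathrm{Lie}_q\Y=T_qQ$ on a dense set.
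\item[(ii)] If the fields $Y_a$ vanish nowhere and $\mathrm{Lie}_q\Y=T_qQ$ for every $q$, then $\Sigma(Y)$ is trackable.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose that the conclusion fails. Then $\mathrm{Lie}_q\Y$ has constant rank less than $n$ on some nonempty open set. By Frobenius' theorem there is a ball with compact closure, and a smooth function $f$ near that closure, such that $\dd f\neq0$ and $Y_af=0$ for all $a$. Along an admissible curve in the ball, $h=\dd f(\dot\xi)$ satisfies $|h|\leq C|\dot\xi|$ and, by \eqref{momentum},
\[\dot h\leq C(1+|\dot\xi|^2)-\kappa|\dot\xi|^{p-1}h.\]
Let $h_*=\max\{C,2C/\kappa\}$. If $h>h_*$, then $|\dot\xi|\geq1$ and the right-hand side is negative. So a trajectory starting at rest satisfies $\frac{\dd}{\dd t}f(\xi)\leq h_*$ as long as it stays in the ball. From any point of the ball there is a curve in the ball along which $f$ increases at rate $2h_*$ for a short time, and which then stops. This curve cannot be tracked from rest, a contradiction.

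(ii) Take $\gamma$, $\U$ and $\A$ as in the proof of Proposition~\ref{prop-track}. We may assume that the $\eps$-neighbourhood of the image of $\gamma$ has compact closure. All constants below are uniform on this closure and for times up to $t_1+1$.

Let $Z$ be one of the fields $\pm Y_a/|Y_a|$. Let $(t,v)\in\A$ with $t\leq t_1$ and $v\in T_qQ$. For $R\geq2$, start at time $t$ with velocity $v+RZ(q)$. This state is in $\A$ by Proposition~\ref{prop-jumps}. Apply the control force $\kappa|\dot\xi|^{p-1}RZ(\xi)$. Then $w=\dot\xi-RZ(\xi)$ satisfies
\[\nabla_{\dot\xi}w=-\kappa|\dot\xi|^{p-1}w+Y_0-R\,\nabla_{\dot\xi}Z.\]
While $|w|\leq R/2$ we have $1\le R/2\leq|\dot\xi|\leq3R/2$, and therefore
\[\frac{\dd}{\dd t}|w|\leq R^2\Big(C-\frac\kappa4|w|\Big).\]
The constant $C$ also accounts for $\nabla g$. With $M=4C/\kappa$ we obtain
\[|w(t+\tau)|\leq M+|v|\,e^{-\kappa R^2\tau/4}.\]
For large $R$ this bound keeps $|w|$ below $R/2$. So it is valid as long as the graph of $\xi$ stays in $\U$ and $\tau\le1$.

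Suppose that the integral curve of $Z$ from $q$ stays in $B(\gamma(t),\eps)$ for a time $s>0$ and ends at $q'$. Since $\dot\xi=RZ+w$ with $w$ bounded, the curves $s'\mapsto\xi(t+s'/R)$ converge to it uniformly on $[0,s]$ as $R\to\infty$. For large $R$ the point $(t+s/R,\,w(t+s/R))$ belongs to $\A$. Passing to a subsequence, we find $(t,v')\in\A$ with $v'\in T_{q'}Q$ and $|v'|\leq M$.

By the Rashevskii--Chow theorem \cite{AgS}, any two points of the connected open set $B(\gamma(t),\eps)$ are joined inside it by a finite nonempty chain of such integral curves. Thus, if $\A$ has a point at a time $t\leq t_1$, it has one over $\gamma(t)$ with speed at most $M$. The uncontrolled trajectory from this point stays in $\U$ for a time $\delta>0$ independent of $t$. By induction, $\A$ has a point whose time exceeds $t_1$.
\end{proof}

\subsubsection{Example: the exponent three is sharp}

On $\R^3$ take $g=e^{2y}\dd x_1^2+e^{-2y}\dd x_2^2+\dd y^2$ with its Levi-Civita connection. Let $Y_1=e^{-y}\partial_{x_1}$ and $Y_2=e^{y}\partial_{x_2}$. Then
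\[\nabla_{Y_1}Y_1=-\partial_y,\qquad\nabla_{Y_2}Y_2=\partial_y,\qquad[Y_1,Y_2]=0.\]
So $\Omega_1=Q$, while $\mathrm{Lie}_q\Y$ has rank two everywhere. Let $\kappa>0$ and $p\geq1$. By Theorems~\ref{thm-suff} and~\ref{thm-cubic}, the system with drag $-\kappa|v|^{p-1}v$ is trackable if and only if $p<3$. In particular, $o(|z|^2)$ cannot be replaced by $O(|z|^2)$ in \eqref{balanced}, even when the first cone is already full.

\section{Conclusions}

Each of the two hypotheses of Theorem~\ref{thm-BS} can be relaxed up to a definite limit. The force need only be balanced, and cubic drag shows that this growth condition is sharp. The cones need only be full on a dense set, provided the motion starts in that set, and no weaker condition gives trackability from a dense set under all quadratic drags (Corollary~\ref{cor-equiv}). For left-invariant systems, the condition of \cite{BS1} is exactly equivalent to trackability under every left-invariant quadratic drag (Corollary~\ref{cor-group}).

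Three questions remain open here. Theorem~\ref{thm-critical} does not decide the critical value $\kappa=\kappa_c$. The drag \eqref{gallop} dissipates energy but has a lift component, and we have not characterized trackability under all drags that derive from a convex dissipation function. Finally, our positive results give no estimate on the size of the controls.

\end{document}
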